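# Second-Order Asymptotics of High-Dimensional Empirical Risk Minimization under Non-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaakoubi, Louart, Tiomoko and Liao (2026) describe the minimizer $\hat\theta$ of a convex empirical risk in dimension $p=O(n)$ by a min–max problem in one vector and four scalars, up to an error $o(1)$. For smooth losses and regularizers, we identify this error and correct it. We prove that a matrix min–max problem predicts the mean of $\hat\theta$, its covariance in nuclear norm, and the expectation of smooth functions of the test score, all with error $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. The exponent $1$ is optimal for this formula. The data may come from any mixture of laws whose linear and quadratic forms concentrate, and no label model is needed. For unmixed designs, we deduce that the scalar formula has error $O(n^{-1/2})$, and we compute the term of this order. That term is absent for Gaussian multi-index data. It is nonzero in an explicit ridge regression problem, where Gaussian universality holds in the limit but fails at order $n^{-1/2}$.

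## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)\in\mathbb R^p\times\mathcal Y$, with $p=O(n)$. For convex losses $\mathcal L_y$ and a strongly convex regularizer $\rho$, empirical risk minimization (ERM) returns
$$
\hat\theta=\arg\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_{y_i}(x_i^\top\theta)+\rho(\theta).\tag{1}
$$
We want to predict the mean $\mu_{\hat\theta}$ and covariance $C_{\hat\theta}$ of $\hat\theta$, and the law of the *test score* $x^\top\hat\theta$ at a fresh sample.

Yaakoubi et al. (2026, Theorems 4.3 and 6.1) give an answer for concentrated non-Gaussian designs. A deterministic min–max problem produces a vector $\mu_*$ and a scalar $\alpha_*$ such that
$$
\|\mu_{\hat\theta}-\mu_*\|\to0,\qquad \operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2\to0,\qquad x^\top\hat\theta\approx x^\top\mu_*+\alpha_*z .\tag{2}
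$$
Here $C_x$ is the covariance of $x$ and $z$ is an independent standard Gaussian. Their derivation relies on a conjectured extension of the convex Gaussian min–max theorem (CGMT), and on assumed Gaussianity of $\hat\theta$ for the last statement. Zhang et al. (2026) have since proved limits of this form under a Poincaré inequality, without a rate.

The size of the error in (2) matters. Projections of $\hat\theta$ fluctuate at scale $n^{-1/2}$, so a prediction of the mean can center them only if its error is $o(n^{-1/2})$. We show that $\mu_*$ does not have this accuracy in general, and we give a prediction that does.

### 1.1. Main Contributions

1. **(Theorem 3.2)** We study a min–max problem over a vector $\mu$ and two matrices $V,P$. Its solution satisfies
$$\|\mu_{\hat\theta}-\mu^\sharp\|+\|C_{\hat\theta}-V^\sharp/n\|_*\le C_\varepsilon\, n^{-1+\varepsilon}.$$
The expected training objective and smooth test errors are predicted with the same accuracy. No conjecture or Gaussianity hypothesis is used.

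2. **(Theorem 4.1)** The errors in (2) are $O(n^{-1/2})$.

3. **(Theorem 4.2)** For quadratic regularizers, we compute the term of order $n^{-1/2}$. It comes from the correlation of the loss derivatives with two quadratic forms in $x$. For Gaussian multi-index data it is negligible, so $\mu_*$ and $\alpha_*^2$ are then accurate to $n^{-1+\varepsilon}$ (Corollary 4.3).

4. **(Proposition 5.1)** The rate $n^{-1/2}$ is attained, for both $\mu_*$ and $\alpha_*^2$, by a problem that meets Assumptions 1–3 of Yaakoubi et al.

Compared with Yaakoubi et al., we assume less about the data and more about smoothness. We require bounded derivatives of every order $r\ge2$, as holds for the squared, logistic and log-cosh losses. The Lasso, the hinge loss and the 0–1 test error are not covered.

### 1.2. Related Work on the Accuracy of Exact Asymptotics

| Work | Design | Loss and regularizer | Error |
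|---|---|---|---|
| Thrampoulidis et al. (2018) | Gaussian | convex | $o(1)$ |
| Mai & Liao (2025) | linear factor mixtures | smooth loss, ridge | $o(1)$ |
| Yaakoubi et al. (2026) | Lipschitz concentration | $\mathcal C^2$ loss, $\mathcal C^3$ regularizer | $o(1)$, conditional |
| Zhang et al. (2026) | Poincaré inequality | $\mathcal C^4$ Lipschitz loss, nonsmooth regularizer | $o(1)$ |
| **This paper** | mixtures with concentrated quadratic forms | $\mathcal C^\infty$ | $n^{-1+\varepsilon}$ |

*Limits.* Exact limits for (1) have been obtained by leave-one-out analysis (El Karoui, 2018), message passing (Donoho & Montanari, 2016) and the CGMT (Thrampoulidis et al., 2018). Montanari & Saeed (2022) extend them to designs with asymptotically Gaussian projections. Mai & Liao (2025) and Wen et al. (2025) analyze models where this extension fails.

*Fluctuations.* Non-asymptotic CGMT results, such as those of Celentano et al. (2023), are concentration bounds and do not resolve scales below $n^{-1/2}$. Louart (2026) proves a central limit theorem for projections of $\hat\theta$, centered at their unknown expectation. To our knowledge, no earlier result locates that expectation to $o(n^{-1/2})$ for general smooth losses in the proportional regime.

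*Methods.* Variational equations whose order parameters depend on the input, as in (6) below, go back to the replica calculations of Malzahn & Opper (2001). Our contribution concerns their accuracy. The leave-one-out approximation in Lemma C.1(a) is that of El Karoui (2018). We replace samples one at a time, following Korada & Montanari (2011), and choose the replacements adaptively, in the spirit of Barbier & Macris (2019). Zhang et al. (2026) also trade samples for a Gaussian linear term. Our covariance estimate uses the ordered resampling of Chatterjee (2008), as does Louart (2026). The gain in accuracy comes from two cancellations in Lemma C.3 and from smoothness in a perturbation parameter.

### 1.3. Notations and Organization of the Paper

We write $\|\cdot\|$ for Euclidean and operator norms, including the operator norm of a tensor as a multilinear form. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The variable $z\sim\mathcal N(0,1)$ is independent of everything else.

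Constants $C,c>0$ depend only on the constants in the assumptions and on the order of the moment or derivative at hand. We write $Y\prec a$, or $Y=O_\prec(a)$, if
$$\|Y\|_{L^r}\le C_{r,\varepsilon}\,n^\varepsilon a\qquad\text{for all }r\ge1,\ \varepsilon>0.$$
For deterministic $Y$, this means $|Y|\le C_\varepsilon n^\varepsilon a$. The relation is preserved by sums, products, conditional expectations, and maxima over polynomially many indices.

Section 2 states the assumptions. Section 3 gives the matrix formula, Section 4 compares it with the scalar one, and Section 5 treats the ridge example. All proofs are in the appendices.

## 2. Preliminaries and Problem Setup

Fix $\gamma>0$ and positive constants $K_1,K_2,\dots$, which we may enlarge when needed.

**Assumption 1 (Concentration of linear and quadratic forms).** We have $p\le K_1n$. There is a latent variable $\omega$ such that, almost surely, for all integers $r\ge2$, vectors $v$ and matrices $M$,
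$$
\|v^\top x\|_{L^r}\le K_r\|v\|,\qquad \|x^\top Mx-\operatorname{tr}(\Sigma_\omega M)\|_{L^r}\le K_r\|M\|_F .
$$
Here $\Sigma_\omega=\mathbb E[xx^\top\mid\omega]$, and the norms are taken conditionally on $\omega$.

We call the design *unmixed* if $\omega$ is constant. Unmixed examples include all designs satisfying Assumption 1 of Yaakoubi et al., by the Hanson–Wright inequality of Adamczak (2015). They also include laws with bounded mean and bounded Poincaré constant (Louart, 2026, Lemmas 3.2 and 3.3). A nonconstant $\omega$ allows classes with different covariances, or a bounded random scale factor.

**Assumption 2 (Smooth loss).** Each $\mathcal L_y$ is convex and $\mathcal C^\infty$. For all $r\ge2$, we have $|\mathcal L_y^{(r)}|\le K_r$ and, conditionally on $\omega$, $\|\mathcal L_y'(0)\|_{L^r}\le K_r$.

Additive constants in the loss do not affect $\hat\theta$, so we normalize $\mathcal L_y(0)=0$. Call a $\mathcal C^\infty$ function $f:\mathbb R^p\to\mathbb R$ *regular* if, for all $\theta$,
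$$
\|\nabla f(0)\|\le K_1,\qquad \|\nabla^rf(\theta)\|\le K_r\quad(r\ge2),\qquad \|\nabla^3f(\theta)\|_F\le K_3\sqrt n .
$$

**Assumption 3 (Smooth regularizer).** The function $\rho$ is regular and $\nabla^2\rho\succeq\gamma I$.

The Frobenius condition holds for quadratic and for smooth separable regularizers. It also follows from Assumption 3 of Yaakoubi et al.

The Moreau envelope of the loss is
$$e_y(u;\kappa)=\min_{v}\Big\{\mathcal L_y(v)+\frac{(u-v)^2}{2\kappa}\Big\},\qquad e_y(u;0)=\mathcal L_y(u).$$
It is jointly convex in $(u,\kappa)$. Let $\pi$ be the minimizing point and let $\psi=\partial_ue_y$. Primes on $\psi$ denote derivatives in $u$. Then $u=\pi+\kappa\psi$ and
$$
\psi=\mathcal L_y'(\pi),\quad \psi'=\frac{\mathcal L_y''(\pi)}{1+\kappa\mathcal L_y''(\pi)},\quad \psi''=\frac{\mathcal L_y'''(\pi)}{(1+\kappa\mathcal L_y''(\pi))^3},\quad \partial_\kappa e_y=-\frac{\psi^2}2 .\tag{3}
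$$
Monotonicity of $\mathcal L'_y$ gives $|\psi|\le|\mathcal L_y'(u)|$. By (3), each $\partial_u^re_y$ with $r\ge2$ is bounded by a polynomial in $\kappa$. Every other derivative of $e_y$ is bounded by a polynomial in $\kappa$ and $|\psi|$.

A *smooth score test* is a function $\varphi(u,x,y)$, smooth in $u$, such that $\varphi(0,x,y)$, $\partial_u\varphi(0,x,y)$ and each $\sup_u|\partial_u^r\varphi|$, $r\ge2$, have $L^4$ norms bounded by constants.

**Lemma 2.1 (Regularity of population risks).** *Under Assumption 1, for every random variable $c$, conditionally on $\omega$,*
$$
\|\mathbb E[cx]\|+\|\mathbb E[c(xx^\top-\Sigma_\omega)]\|_F\le C\|c\|_{L^2},\qquad \|\mathbb E[c\,x^{\otimes3}]\|_F\le C\sqrt n\,\|c\|_{L^4}.\tag{4}
$$
*Moreover, $\theta\mapsto\mathbb E\varphi(x^\top\theta,x,y)$ is regular for every smooth score test $\varphi$.*

In particular, for $0\preceq Q\preceq CI$, the following function is convex and regular:
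$$\mathcal R_Q(\theta):=\mathbb E\,e_y\big(x^\top\theta;\,x^\top Qx/n\big).$$

## 3. Matrix Min–Max Formula and Its Accuracy

For $\mu\in\mathbb R^p$, $V\succeq0$ and $P\succ0$, put
$$
\theta\sim\mathcal N(\mu,V/n),\qquad u=x^\top\mu+\sqrt{x^\top Vx/n}\;z,\qquad \kappa=x^\top P^{-1}x/n .
$$
Define
$$
\mathcal K(\mu,V,P)=\mathbb E\rho(\theta)+\mathbb E\,e_y(u;\kappa)-\frac1{2n}\operatorname{tr}(PV).\tag{5}
$$
With $\psi$ evaluated at $(u;\kappa)$, the stationarity equations of $\mathcal K$ are
$$
\mathbb E\nabla\rho(\theta)+\mathbb E[\psi x]=0,\qquad P=\mathbb E\nabla^2\rho(\theta)+\mathbb E[\psi'xx^\top],\qquad PVP=\mathbb E[\psi^2xx^\top].\tag{6}
$$

**Proposition 3.1 (Well-posedness and min–max formulation).** *Suppose Assumptions 1–3 hold. If $\eta I$, with $0<\eta\le1$, is added to the right side of the last equation, then (6) has exactly one solution. As $\eta\downarrow0$, it converges to a solution $w^\sharp=(\mu^\sharp,V^\sharp,P^\sharp)$ of (6), and*
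$$\|\mu^\sharp\|+\|V^\sharp\|+\|P^\sharp\|\le C,\qquad P^\sharp\succeq\gamma I.$$
*Any solution of (6) with $V\succ0$ equals $w^\sharp$. If $V^\sharp\succ0$, then $(\mu^\sharp,V^\sharp)$ is the unique minimizer in*
$$\mathcal K(w^\sharp)=\min_{\mu,\;V\succ0}\ \sup_{P\succ0}\ \mathcal K(\mu,V,P).$$

The parameter $\eta$ only serves to include degenerate problems. For example, with the logistic loss and $\mathbb E[xx^\top]\succ0$, every solution of (6) has $V\succ0$.

**Theorem 3.2 (ERM asymptotics with error $n^{-1+\varepsilon}$).** *Suppose Assumptions 1–3 hold, and let $\theta^\sharp\sim\mathcal N(\mu^\sharp,V^\sharp/n)$. For every $\varepsilon>0$, each of the following is at most $C_\varepsilon n^{-1+\varepsilon}$:*

1. $|\mathbb E\min F-\mathcal K(w^\sharp)|$;
2. $|\mathbb Ef(\hat\theta)-\mathbb Ef(\theta^\sharp)|$, *uniformly over regular $f$;*
3. $\|\mu_{\hat\theta}-\mu^\sharp\|+\|C_{\hat\theta}-V^\sharp/n\|_*$;
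4. $\big|\mathbb E\varphi(x^\top\hat\theta,x,y)-\mathbb E\varphi\big(x^\top\mu^\sharp+\sqrt{x^\top V^\sharp x/n}\,z,\,x,\,y\big)\big|$, *for every smooth score test $\varphi$.*

Thus the test score is still a non-Gaussian projection plus Gaussian noise. At this accuracy, however, both the noise variance and the Moreau parameter depend on the sample.

The exponent $1$ cannot be increased. Take $\mathcal L(u)=-u$, $\rho=\frac12\|\cdot\|^2$ and $x\sim\mathcal N(e_1,I)$. Then $\hat\theta$ is the sample mean, $C_{\hat\theta}=I/n$ and $V^\sharp=I+e_1e_1^\top$. The quantity in item 3 equals $1/n$.

Item 3 also gives $\sqrt n\|\mu_{\hat\theta}-\mu^\sharp\|\to0$. Whenever the central limit theorem of Louart (2026) applies as well, it can therefore be centered at $\mu^\sharp$.

## 4. Sharp Rate and First Correction for the Scalar Formula

In this section the design is unmixed and $C_x\succ0$; no quantitative lower bound on $C_x$ is needed. Put $H_\rho=\nabla^2\rho(0)$. After one Gaussian integration by parts, the fixed-point system of Yaakoubi et al. (2026, Theorem 4.4) reads
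$$
\begin{gathered}
Q_*=(H_\rho+\nu_*C_x)^{-1},\qquad \kappa_*=\tfrac1n\operatorname{tr}(C_xQ_*),\qquad \nu_*=\mathbb E\psi_*',\\
V_*=\mathbb E[\psi_*^2]\,Q_*C_xQ_*,\qquad \alpha_*^2=\tfrac1n\operatorname{tr}(C_xV_*),\qquad \nabla\rho(\mu_*)+\mathbb E[\psi_*x]=0,
\end{gathered}\tag{7}
$$
where $\psi_*$ is $\psi$ evaluated at $(x^\top\mu_*+\alpha_*z;\kappa_*)$. As in that paper, we consider a solution with $\alpha_*>0$.

**Theorem 4.1 (Rate of the scalar formula).** *Suppose Assumptions 1–3 hold and $\|\nabla^3\rho(\theta)[v]\|_F\le K_3\|v\|$ for all $\theta,v$. Then*
$$\|\mu_{\hat\theta}-\mu_*\|+|\operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2|+\|C_{\hat\theta}-V_*/n\|_*\le\frac C{\sqrt n}.$$
*For every smooth score test $\varphi$,*
$$|\mathbb E\varphi(x^\top\hat\theta,x,y)-\mathbb E\varphi(x^\top\mu_*+\alpha_*z,x,y)|\le\frac C{\sqrt n}.$$

The extra condition on $\nabla^3\rho$ is what justifies using the Hessian at zero. It follows from Assumption 3 of Yaakoubi et al.; see the proof of their Lemma 3.2.

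Now let $\rho(\theta)=a^\top\theta+\frac12\theta^\top H_\rho\theta$. The solution of (7) with $\alpha_*>0$ is then unique and depends smoothly on $(a,H_\rho)$; see Appendix E. Define
$$
\Delta(\rho)=\frac12\,\mathbb E\left[\psi_*'\Big(\frac{x^\top V_*x}n-\alpha_*^2\Big)-\psi_*^2\Big(\frac{x^\top Q_*x}n-\kappa_*\Big)\right].\tag{8}
$$
Assumption 1 gives $|\Delta|\le Cn^{-1/2}$.

**Theorem 4.2 (Two-term expansion).** *Suppose Assumptions 1–3 hold and $\rho$ is quadratic. Let $\theta_*\sim\mathcal N(\mu_*,V_*/n)$. Uniformly over regular quadratic functions $f$,*
$$
\begin{aligned}
\mathbb E\min F&=\rho(\mu_*)+\mathbb Ee_y(x^\top\mu_*+\alpha_*z;\kappa_*)-\tfrac12\nu_*\alpha_*^2+\Delta(\rho)+O_\prec(1/n),\\
\mathbb Ef(\hat\theta)&=\mathbb Ef(\theta_*)+\frac{d}{d\lambda}\Delta(\rho+\lambda f)\Big|_{\lambda=0}+O_\prec(1/n).
\end{aligned}
$$
*In particular, $\|\mu_{\hat\theta}-\mu_*-\nabla_a\Delta\|\prec1/n$.*

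So $\mu_*$ is a valid center at the scale of the fluctuations if and only if $\sqrt n\|\nabla_a\Delta\|\to0$.

**Corollary 4.3 (Gaussian designs).** *In the setting of Theorem 4.2, suppose that $x$ is Gaussian and that the law of $y$ given $x$ depends on at most $K_1$ linear projections of $x$. Then*
$$\|\mu_{\hat\theta}-\mu_*\|+\|C_{\hat\theta}-V_*/n\|_*\le C_\varepsilon n^{-1+\varepsilon}.$$

## 5. Second-Order Breakdown of Universality in Ridge Regression

Let $n\ge16$ and $p=n+1$. Take $s\sim\mathcal N(0,1)$ and, independently, $\xi$ uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. With $\tau_0=\exp(-1/2)$ and $\tau(s)=\cos s-\tau_0$, set
$$
x=\Big(s,\ \sqrt{1+\tau(s)/\sqrt n}\;\xi\Big),\qquad y=s,\qquad \mathcal L_y(u)=\tfrac12(u-y)^2,\qquad \rho=\tfrac12\|\cdot\|^2 .
$$

**Proposition 5.1 (The rate $n^{-1/2}$ is attained).** *This problem satisfies our assumptions with an unmixed design, as well as Assumptions 1–3 of Yaakoubi et al. It has $\mathbb Ex=0$ and $C_x=I$, and $(x^\top\mu_*,y)$ is exactly Gaussian. With $q_0=(\sqrt5-1)/2$,*
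$$
\mu_{\hat\theta}-\mu_*=\frac{\tau_0q_0^5}{\sqrt n}\,e_1+O_\prec(1/n),
$$
$$
\operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2=-\frac{\tau_0q_0^6\,(1-2q_0^2+2q_0^4)}{(1-q_0^4)\sqrt n}+O_\prec(1/n).
$$

Both coefficients are nonzero, so Theorem 4.1 is sharp. The Gaussian model $x\sim\mathcal N(0,I)$, $y=x^\top e_1$ has the same solution of (7), and by Corollary 4.3 it has no such correction. The two designs therefore agree in the limit and differ at order $n^{-1/2}$.

## Appendix A. Proof of Section 2 results

**Proof of Lemma 2.1.** For the first bound in (4), test against a unit vector or a matrix of unit Frobenius norm, and apply Cauchy–Schwarz.

For the second, the $m$-th slice of $\mathbb E[cx^{\otimes3}]$ is
$$\mathbb E[c\,(e_m^\top x)(xx^\top-\Sigma_\omega)]+\mathbb E[c\,e_m^\top x]\,\Sigma_\omega .$$
In each of the $p$ slices, the first term has Frobenius norm at most $C\|c\|_{L^4}$. The second terms form the tensor $\mathbb E[cx]\otimes\Sigma_\omega$, whose Frobenius norm is at most $C\sqrt n\|c\|_{L^2}$.

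Finally, the $r$-th derivative of $\mathbb E\varphi(x^\top\theta,x,y)$ is $\mathbb E[\partial_u^r\varphi\;x^{\otimes r}]$. Hölder's inequality gives the operator bounds. Averaging (4) over $\omega$ gives the Frobenius bound. ∎

## Appendix B. Proofs of Section 3 results: the deterministic system

We treat (6) and (7) together. For $t,\eta\in[0,1]$ and $w=(\mu,V,P)$, let $Q=P^{-1}$, $\theta\sim\mathcal N(\mu,V/n)$ and
$$
S=t\,xx^\top+(1-t)C_x,\qquad u=x^\top\mu+\sqrt{\operatorname{tr}(SV)/n}\;z,\qquad\kappa=\operatorname{tr}(SQ)/n .
$$
Let $\mathcal K_{t,\eta}$ be (5) with these $u$ and $\kappa$, minus $\frac\eta{2n}\operatorname{tr}Q$. Define
$$
\mathcal G(w)=\Big(\mathbb E\nabla\rho(\theta)+\mathbb E[\psi x],\ \ \mathbb E\nabla^2\rho(\theta)+\mathbb E[\psi'S]-P,\ \ \mathbb E[\psi^2S]+\eta I-PVP\Big).
$$
Differentiating a Gaussian expectation in the covariance amounts to applying $\frac12\nabla^2$ to the integrand. With (3), this gives
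$$
D\mathcal K_{t,\eta}[\dot w]=\mathcal G_1^\top\dot\mu+\tfrac1{2n}\operatorname{tr}(\mathcal G_2\dot V)+\tfrac1{2n}\operatorname{tr}(Q\mathcal G_3Q\dot P).\tag{9}
$$
On triples made of a vector and two symmetric matrices, we use the norms
$$\|w\|=\|\mu\|+\|V\|+\|P\|,\qquad |w|=\|\mu\|+n^{-1/2}(\|V\|_F+\|P\|_F)\le C\|w\|.$$

Diagonalizing $M$ and using Assumption 1 shows that $\|\operatorname{tr}(SM)\|_{L^r}\le C\|M\|_*\le Cn\|M\|$. By Cauchy–Schwarz, $\|\mathbb E[cS]\|\le C\|c\|_{L^2}$. Both bounds also hold for $\partial_tS$. Contracting two slots of a tensor with $M$ multiplies its operator norm by at most $\|M\|_*$.

It follows that on $\{\|w\|\le C,\ V\succeq0,\ P\succeq cI\}$, all derivatives of $\mathcal G$ and $\mathcal K_{t,\eta}$ in $(w,t,\eta)$ are bounded by constants, for the norm $\|\cdot\|$.

**Lemma B.1 (A priori bounds).** *Every zero of $\mathcal G$ satisfies $\|w\|\le C$, $P\succeq\gamma I$ and $V\succeq c\eta I$.*

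*Proof.* The second equation gives $\gamma I\preceq P\preceq CI$, so $\kappa$ has bounded moments. Gaussian integration by parts and the three equations give
$$\mathbb E[\theta^\top\nabla\rho(\theta)]+\mathbb E[u\psi]=\tfrac1n\operatorname{tr}(PV)=\mathbb E[\kappa\psi^2]+\tfrac\eta n\operatorname{tr}Q .$$
Since $u-\kappa\psi=\pi$, we obtain $\mathbb E[\theta^\top\nabla\rho(\theta)]+\mathbb E[\pi\mathcal L_y'(\pi)]\le C$.

The proximal map is 1-Lipschitz and sends $\kappa\mathcal L_y'(0)$ to $0$. Hence
$$\pi\mathcal L'_y(\pi)\ge\pi\mathcal L'_y(0)\ge-|\mathcal L'_y(0)|\big(|u|+\kappa|\mathcal L'_y(0)|\big).$$
Put $R^2=\mathbb E\|\theta\|^2$. Then $\mathbb Eu^2\le CR^2$ and $\mathbb E[\theta^\top\nabla\rho(\theta)]\ge\gamma R^2-K_1R$. Thus $\gamma R^2\le C(1+R)$, so $R\le C$.

All moments of $u$ and $\psi$ are now bounded. The third equation gives $c\eta I\preceq V\preceq CI$. ∎

**Lemma B.2 (Stability).** *At a zero of $\mathcal G$ with $V\succ0$, the map $D\mathcal G$ is invertible. Its inverse is bounded by a constant for each of the norms $\|\cdot\|$ and $|\cdot|$.*

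*Proof.* Let $D\mathcal G[\dot w]=(r_1,r_2,r_3)$ and $r=\|(r_1,r_2,r_3)\|$. We first prove $\|\dot w\|\le Cr$.

*Step 1: a contraction.* The linear map
$$\mathcal S(M)=\tfrac1n\mathbb E[\psi'^2\operatorname{tr}(SQMQ)\,S]$$
preserves the semidefinite order. Since $\kappa\psi'\le1$,
$$\mathcal S(P)=\mathbb E[\kappa\psi'^2S]\preceq\mathbb E[\psi'S]\preceq P-\gamma I\preceq(1-c)P .$$
A symmetric $M$ lies between $\pm\|M\|P/\gamma$, so $\|\mathcal S^kM\|\le C(1-c)^k\|M\|$. Hence $\|(I-\mathcal S)^{-1}\|\le C$.

Let $M=-(I-\mathcal S)^{-1}r_3$ and $\zeta=\psi''\operatorname{tr}(SQMQ)/(2n)$. Every moment norm of $\zeta$ is $O(r)$, and
$$D\mathcal G_3[(0,QMQ,0)]=(\mathcal S-I)M+2\mathbb E[\psi\zeta S]=r_3+2\mathbb E[\psi\zeta S].$$
Subtract $(0,QMQ,0)$, which has norm $O(r)$, from $\dot w$. We may then assume that $\|r_1\|+\|r_2\|\le Cr$ and $r_3=-2\mathbb E[\psi\zeta S]$.

*Step 2: a Gaussian representation.* Put $B=PVP\succ0$. Let $\dot B,\dot Q,\dot\kappa$ be the derivatives of $PVP,Q,\kappa$ in the direction $\dot w$. For $G\sim\mathcal N(0,B/n)$, define
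$$\dot G=\tfrac12\dot BB^{-1}G,\qquad\theta=\mu+QG,\qquad\dot\theta=\dot\mu+\dot QG+Q\dot G .$$
Write $Y=\operatorname{Cov}(\dot\theta,\theta)$ and $Z=\operatorname{Cov}(\dot\theta)$. Since $V=QBQ$, we have $Y+Y^\top=\dot V/n$.

Given $(x,y)$, extend $u$ to a Gaussian pair $(u,\dot u)$ in which $\dot u$ has mean $x^\top\dot\mu$, variance $\operatorname{tr}(SZ)$, and covariance $\operatorname{tr}(SY)$ with $u$. This is possible because $S\succeq0$. Set
$$v=\dot u-\dot\kappa\psi,\qquad\dot\psi=\psi'v,\qquad\chi=\dot\psi+\zeta .$$
By (3), $\partial_\kappa\psi=-\psi\psi'$ and $\partial_\kappa\psi'=-\psi'^2-\psi\psi''$. Gaussian integration by parts turns the linearized equations into
$$
\begin{aligned}
\mathbb E[\nabla^2\rho(\theta)\dot\theta]+\mathbb E[\dot\psi x]&=r_1,\\
\mathbb E\nabla^3\rho(\theta)[\dot\theta]+\mathbb E[(\psi''v-\psi'^2\dot\kappa)S]&=\dot P+r_2,\\
2\mathbb E[\psi\chi S]&=\dot B .
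\end{aligned}\tag{10}
$$

*Step 3: an energy estimate.* Integrate by parts in one factor $\dot\theta$ and in the factor $\dot u$ below. Using (10) and $\mathcal G_2=0$,
$$\mathbb E[\dot\theta^\top\nabla^2\rho(\theta)\dot\theta]+\mathbb E[\dot u\dot\psi]=\dot\mu^\top r_1+\operatorname{tr}(r_2Y)+\operatorname{tr}(PZ)+\operatorname{tr}(\dot PY).$$
Since $P(\dot\theta-\dot\mu)+\dot P(\theta-\mu)=\dot G$, the last two terms add up to
$$\mathbb E[(\dot QG+Q\dot G)^\top\dot G]=\tfrac1{2n}\operatorname{tr}(\dot Q\dot B)+\tfrac1{4n}\operatorname{tr}(Q\dot BB^{-1}\dot B)\le\mathbb E[\dot\kappa\psi\chi]+\mathbb E[\kappa\chi^2].$$
The inequality uses $\frac14\dot BB^{-1}\dot B\preceq\mathbb E[\chi^2S]$. This is the Schur complement inequality for
$$\begin{pmatrix}B&\mathbb E[\psi\chi S]\\ \mathbb E[\psi\chi S]&\mathbb E[\chi^2S]\end{pmatrix},$$
which is positive semidefinite because $B\succeq\mathbb E[\psi^2S]$.

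Define $\mathcal E^2=\gamma\,\mathbb E\|\dot\theta\|^2+\mathbb E[\psi'(1-\kappa\psi')v^2]$. Rearranging gives
$$\mathcal E^2\le\dot\mu^\top r_1+\tfrac1{2n}\operatorname{tr}(r_2\dot V)+\mathbb E[\zeta(\dot\kappa\psi+2\kappa\dot\psi+\kappa\zeta)].$$
We have $\mathbb E\dot u^2\le C\mathbb E\|\dot\theta\|^2$, so $\|\dot\psi\|_{L^2}\le C(\mathcal E+\|\dot P\|)$. Therefore $\mathcal E^2\le Cr(\|\dot w\|+\mathcal E+r)$, and hence
$$\mathcal E^2\le Cr(\|\dot w\|+r).\tag{11}$$

*Step 4: closing the estimate.* For all real $h$, Taylor's formula gives $0\le\mathcal L''+h\mathcal L'''+K_4h^2/2$. This yields Glaeser's inequality $\mathcal L'''^2\le2K_4\mathcal L''$. By (3), it follows that $\psi''^2\le2K_4\psi'(1-\kappa\psi')$, so $\|\psi''v\|_{L^2}\le C\mathcal E$.

The second equation of (10) can be written
$$(I-\mathcal S)\dot P=\mathbb E\nabla^3\rho(\theta)[\dot\theta]+\mathbb E[\psi''vS]-r_2 .$$
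Thus $\|\dot P\|\le C(\mathcal E+r)$. The third equation gives the same bound for $\dot B$, and hence for $\dot V$. Also $\|\dot\mu\|\le C\mathcal E$. So $\|\dot w\|\le C(\mathcal E+r)$, and (11) gives $\|\dot w\|\le Cr$.

*Step 5: the second norm.* Write $D\mathcal G=\mathcal A+\mathcal B$, with $\mathcal A\dot w=(\dot\mu,-\dot P,-\dot B)$. Solving successively for $\dot\mu,\dot P,\dot V$ shows that $\mathcal A^{-1}$ is bounded for $|\cdot|$. The estimates preceding Lemma B.1 give
$$\|\mathcal B\dot w\|\le C\big(\|\dot\mu\|+\|\dot V\|_*/n+\|\dot P\|_*/n\big)\le C|\dot w| .$$
The identity $(D\mathcal G)^{-1}=\mathcal A^{-1}-(D\mathcal G)^{-1}\mathcal B\mathcal A^{-1}$ completes the proof. ∎

For regular $f$ and $|\lambda|\le\lambda_0:=\min(1,\gamma/(2K_2))$, the function $\rho+\lambda f$ satisfies Assumption 3 with adjusted constants.

**Lemma B.3 (Smooth dependence).** *For the regularizer $\rho+\lambda f$ and $\eta>0$, the map $\mathcal G$ has exactly one zero $w(t,\lambda,\eta)$. This zero extends smoothly to $\eta=0$, and all its derivatives are bounded by constants. Moreover,*
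$$|\partial_tw|\le C|\partial_t\mathcal G|,\qquad|\partial_\lambda w|\le C|\partial_\lambda\mathcal G| .\tag{12}$$
*At $\eta=0$, any zero with $V\succ0$ equals $w(t,\lambda,0)$.*

*Proof.* Fix $\eta>0$. Deform the loss linearly to $0$ and the regularizer linearly to $\frac\gamma2\|\cdot\|^2$. By Lemma B.1, the zeros along this path stay in a compact subset of $\{V\succ0,P\succ0\}$. By Lemma B.2, they are nondegenerate. The implicit function theorem shows that their number is constant along the path. At the endpoint, the only zero is $(0,\eta\gamma^{-2}I,\gamma I)$.

Differentiate $\mathcal G=0$ repeatedly and apply Lemma B.2. This gives (12), and bounds on all derivatives that are uniform in $\eta>0$. These bounds give the smooth extension, and (12) passes to the limit.

Finally, a zero at $\eta=0$ with $V\succ0$ continues to small $\eta>0$ by the implicit function theorem. It is therefore the limit of the unique zeros. ∎

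We write $\phi(t,\lambda)=\mathcal K_{t,0}(w(t,\lambda,0))$. By (9),
$$\partial_\lambda\phi=\mathbb Ef(\theta),\qquad\partial_t\phi=\partial_t\mathcal K_{t,0}.\tag{13}$$

**Proof of Proposition 3.1.** Take $w^\sharp=w(1,0,0)$. Only the min–max statement remains. The identity
$$e_y(u;x^\top P^{-1}x/n)=\min_{h\in\mathbb R^p}\big\{\mathcal L_y(u+x^\top h)+\tfrac n2h^\top Ph\big\}$$
shows that $\mathcal K$ is concave in $P$. By stationarity, even if $V^\sharp$ is singular,
$$\mathcal K(\mu^\sharp,V^\sharp,P)\le\mathcal K(w^\sharp)\qquad\text{for all }P\succ0.\tag{14}$$

Now let $V^\sharp\succ0$, $B=P^\sharp V^\sharp P^\sharp$ and $G\sim\mathcal N(0,B/n)$. Each $V\succ0$ equals $QBQ$ for a unique $Q\succ0$, and
$$\mathcal K(\mu,QBQ,Q^{-1})=\mathbb E\big[\rho(\mu+QG)+\mathcal R_Q(\mu+QG)\big]-\tfrac1{2n}\operatorname{tr}(BQ).$$
The right side is strictly convex in $(\mu,Q)$ and stationary at $(\mu^\sharp,(P^\sharp)^{-1})$. Hence $\sup_P\mathcal K(\mu,V,P)>\mathcal K(w^\sharp)$ whenever $(\mu,V)\neq(\mu^\sharp,V^\sharp)$. ∎

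## Appendix C. Proofs of Section 3 results: adding one sample

In this appendix, $F$ denotes any *admissible problem*
$$F(\theta)=U(\theta)+\frac1n\sum_{i\in I}\mathcal L_i(x_i^\top\theta),\qquad|I|\le n .$$
This means that $U$ is deterministic and satisfies Assumption 3, and that the samples $(x_i,\mathcal L_i,\omega_i)$ are independent and each satisfy Assumptions 1 and 2. They need not have the same law.

Let $\hat\theta$ be the minimizer, $H=\nabla^2F(\hat\theta)$ and $A=H^{-1}$, so that $\|A\|\le1/\gamma$. A superscript $j$ refers to the problem with sample $j$ removed. Write $\Sigma_j=\mathbb E[x_jx_j^\top\mid\omega_j]$, and let $X$ be the matrix with columns $x_i$.

We use three tools.

**(T1)** If a matrix $N$ does not involve sample $j$ and $\|N\|_F\prec a$, then $\|Nx_j\|\prec a$. If $N$ is square, then also $x_j^\top Nx_j-\operatorname{tr}(\Sigma_jN)\prec a$. This follows from Assumption 1 by conditioning, with Minkowski's inequality over the rows for the first bound. In particular, $\|x_j\|\prec\sqrt n$.

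**(T2)** We have $\|X\|\prec\sqrt n$. To see this, apply to $N_i=x_ix_i^\top$ the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1): for independent positive semidefinite $p\times p$ matrices,
$$\Big\|\,\big\|\textstyle\sum_iN_i\big\|\,\Big\|_{L^r}\le2\big\|\textstyle\sum_i\mathbb EN_i\big\|+C(r+\log 3p)\,\big\|\max_i\|N_i\|\big\|_{L^r}.$$

**(T3)** For a vector of coefficients $c=(c_l)$,
$$\big\|\textstyle\sum c_lx_l\big\|\le\|X\|\|c\|,\quad\big\|\sum c_lx_lx_l^\top\big\|\le\|X\|^2\max|c_l|,\quad\big\|\sum c_lx_lx_l^\top\big\|_F\le\|X\|^2\|c\| .$$

For $j\in I$, put
$$b_j=A^jx_j,\qquad\kappa_j=\tfrac1nx_j^\top b_j,\qquad\psi_j=\psi(x_j^\top\hat\theta^j;\kappa_j),\qquad\delta_j=-\tfrac1n\psi_jb_j,$$
where $\psi$ is built from $\mathcal L_j$. Also put $d_j=\mathcal L_j''(x_j^\top\hat\theta)$, $\sigma_j=(1+d_j\kappa_j)^{-1}$ and $\ell_{lj}=\mathcal L_l'''(x_l^\top\hat\theta^j)$. These last three quantities are bounded.

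**Lemma C.1 (Leave-one-out expansions).**

*(a) We have $\|\hat\theta\|\prec1$ and $\|\hat\theta-\hat\theta^j-\delta_j\|\prec1/n$. For $N$ as in (T1), $\|N\delta_j\|\prec a/n$.*

*(b) We have $H=H^j+\frac{d_j}nx_jx_j^\top+W_j$ with $\|W_j\|\prec n^{-1/2}$. Moreover, $\|Ax_j-\sigma_jb_j\|\prec1$.*

*(c) The matrix $M_j=A-A^j$ satisfies $\|M_j\|_F\prec1$, and $\operatorname{tr}(\Sigma M_j)\prec1$ for deterministic $\Sigma$ with $\|\Sigma\|\le C$. More precisely,*
$$M_j=-\frac{d_j\sigma_j}nb_jb_j^\top-\frac1n\sum_{l\ne j}\ell_{lj}\,(x_l^\top\delta_j)\,A^jx_lx_l^\top A^j+R_j,\qquad\|R_j\|_F\prec n^{-1/2}.\tag{15}$$

*Proof.* (a) By strong convexity, $\|\hat\theta\|\le\|\nabla F(0)\|/\gamma\prec1$. The same holds for $\hat\theta^j$, so $\psi_j\prec1$. The bound on $N\delta_j$ follows from (T1). In particular, $\|\delta_j\|\prec n^{-1/2}$ and $x_l^\top\delta_j\prec n^{-1/2}$ for $l\ne j$.

By (3), $\mathcal L_j'(x_j^\top(\hat\theta^j+\delta_j))=\psi_j$. Hence
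$$\nabla F(\hat\theta^j+\delta_j)=\nabla F^j(\hat\theta^j+\delta_j)-H^j\delta_j .$$
This is a Taylor remainder, so
$$\|\nabla F(\hat\theta^j+\delta_j)\|\le C\|\delta_j\|^2+\frac{C\|X\|}n\Big(\sum_{l\ne j}(x_l^\top\delta_j)^4\Big)^{1/2}\prec\frac1n.\tag{16}$$
Strong convexity gives the claim.

(b) Here $W_j=\nabla^2F^j(\hat\theta)-\nabla^2F^j(\hat\theta^j)$. By (a), both $\|\hat\theta-\hat\theta^j\|$ and $x_l^\top(\hat\theta-\hat\theta^j)$, for $l\ne j$, are $\prec n^{-1/2}$. So (T3) gives the bound on $W_j$.

Let
$$\tilde A=\big(H^j+\tfrac{d_j}nx_jx_j^\top\big)^{-1}=A^j-\tfrac{d_j\sigma_j}nb_jb_j^\top .$$
Then $\tilde Ax_j=\sigma_jb_j$ and $\|A-\tilde A\|\prec n^{-1/2}$, which proves (b).

(c) Expanding $W_j$ one step further,
$$W_j=\frac1n\sum_{l\ne j}\big(\ell_{lj}\,x_l^\top\delta_j+c_l\big)x_lx_l^\top+\nabla^3U(\hat\theta^j)[\delta_j]+R',$$
where $\|R'\|\prec1/n$ and
$$|c_l|\le C|x_l^\top(\hat\theta-\hat\theta^j-\delta_j)|+C|x_l^\top(\hat\theta-\hat\theta^j)|^2 .$$
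Thus $\|c\|\prec n^{-1/2}$. Applying (a) to the $p^2\times p$ unfolding of $\nabla^3U(\hat\theta^j)$ gives $\|\nabla^3U(\hat\theta^j)[\delta_j]\|_F\prec n^{-1/2}$. So, up to an error $O_\prec(n^{-1/2})$ in Frobenius norm,
$$W_j=\frac1n\sum_{l\ne j}\ell_{lj}(x_l^\top\delta_j)x_lx_l^\top .$$

Next, use $A=\tilde A-\tilde AW_j\tilde A+\tilde AW_jAW_j\tilde A$. The last term has operator norm $\prec1/n$. The matrix $\tilde AW_j\tilde A-A^jW_jA^j$ has rank at most two and operator norm $\prec n^{-1/2}$. This proves (15), and $\|M_j\|_F\prec1$ follows from (T3).

The first and last terms of (15) contribute $O_\prec(1)$ to $\operatorname{tr}(\Sigma M_j)$. The middle term contributes $-h^\top\delta_j$, with
$$h=\frac1n\sum_{l\ne j}\ell_{lj}(x_l^\top A^j\Sigma A^jx_l)\,x_l .$$
This vector does not involve sample $j$, and $\|h\|\prec n$. By (a), $h^\top\delta_j\prec1$. ∎

Now let $(x,\mathcal L,\omega)$ be a further independent sample satisfying Assumptions 1 and 2. We condition on $\omega$, and all bounds are uniform in its value. Write $\Sigma=\Sigma_\omega$, and let $\mathbb E_x$ integrate over this sample only. For a random weight $c$, define
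$$m_c=\mathbb E_x[cx],\qquad v_c(M)=\mathbb E_x\big[c\,(x^\top Mx-\operatorname{tr}\Sigma M)\,x\big].$$
By (4) and Assumption 1, with norms taken under $\mathbb E_x$,
$$\|m_c\|\le C\|c\|_{L^2},\qquad\|v_c(M)\|\le C\|c\|_{L^4}\|M\|_F.\tag{17}$$
The weight may depend on the new sample, on the data, and on independent auxiliary variables. Call it *stable* if $c\prec1$ and, for every $l\in I$, there is a weight $c^l$ not involving sample $l$ with $c-c^l\prec n^{-1/2}$.

The next lemma gains a factor $\sqrt n$ over (17).

**Lemma C.2 (Stable weights).** *If $c\prec1$ does not involve sample $l$, then $b_l^\top m_c\prec1$ and $\|v_c(b_lb_l^\top)\|\prec\sqrt n$. If $c$ is stable, then for all $l\in I$,*
$$x_l^\top Am_c\prec1,\qquad\|v_c(Ax_lx_l^\top A)\|\prec\sqrt n .$$

*Proof.* In the first case, (T1) gives $b_l^\top m_c\prec1$. The $k$-th coordinate of $v_c(b_lb_l^\top)$ is $x_l^\top A^lT_kA^lx_l$, where
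$$T_k=\mathbb E_x[c\,(e_k^\top x)(xx^\top-\Sigma)].$$
By (4), $\|T_k\|_F\prec1$. By (T1), this coordinate differs by $O_\prec(1)$ from the $k$-th coordinate of $v_c(A^l\Sigma_lA^l)$. By (17), the latter vector has norm $\prec\sqrt n$.

For stable $c$, replace $Ax_l$ by $\sigma_lb_l$, and then $c$ by $c^l$. By Lemma C.1(b) and (17), the two expressions change by $O_\prec(1)$ and $O_\prec(\sqrt n)$ respectively. The first case then applies. ∎

**Lemma C.3 (Expected cost of one sample).** *Let $|I|<n$, $F^+(\theta)=F(\theta)+\frac1n\mathcal L(x^\top\theta)$ and $Q=\mathbb EA$. With $e$ the Moreau envelope of $\mathcal L$,*
$$n\,\mathbb E[\min F^+-\min F]=\mathbb E\,e\big(x^\top\hat\theta;\,x^\top Qx/n\big)+O_\prec(1/n).$$

*Proof.* Put $u=x^\top\hat\theta$, $\hat\kappa=x^\top Ax/n$ and $\kappa=x^\top Qx/n$. By Lemma C.1 and (T1),
$$u-u^j=x^\top\delta_j+O_\prec(1/n)\prec n^{-1/2},\qquad\hat\kappa-\hat\kappa^j=\tfrac1nx^\top M_jx\prec1/n.\tag{18}$$

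*Step 1: expansion of the minimum.* Let $\hat\psi=\psi(u;\hat\kappa)$ and $\delta=-\hat\psi Ax/n$. Apply (16) to $F^+$. By strong convexity, $F^+(\hat\theta+\delta)-\min F^+\prec n^{-2}$. Moreover,
$$\mathcal L(u+x^\top\delta)+\tfrac n2\delta^\top H\delta=e(u;\hat\kappa).$$
The fourth-order Taylor remainder of $F$ is at most $C\|\delta\|^4+\frac Cn\sum_l(x_l^\top\delta)^4\prec n^{-2}$. Therefore
$$n(\min F^+-\min F)=e(u;\hat\kappa)-\frac{\hat\psi^3}{6n^2}\nabla^3F(\hat\theta)[Ax,Ax,Ax]+O_\prec(1/n).\tag{19}$$

*Step 2: the cubic term.* By (18), the weight $c=\hat\psi^3$ is stable. By (4),
$$\big|\mathbb E_x\big[c\,\nabla^3U(\hat\theta)[Ax,Ax,Ax]\big]\big|\le C\|\nabla^3U(\hat\theta)\|_F\,\|\mathbb E_x[cx^{\otimes3}]\|_F\prec n .$$
The remaining part of $\nabla^3F$ contributes $\frac1n\sum_l\mathcal L_l'''(x_l^\top\hat\theta)\,\mathbb E_x[c\,(x^\top Ax_l)^3]$. With $b=Ax_l$, Lemma C.2 gives
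$$\mathbb E_x[c\,(x^\top b)^3]=b^\top v_c(bb^\top)+(b^\top\Sigma b)\,b^\top m_c\prec n .$$
So the cubic term in (19) has expectation $O_\prec(1/n)$.

*Step 3: reduction to a covariance.* Let $\mathbb E_{\le j}$ and $\mathbb E_{<j}$ denote conditioning on the new sample and on the samples of index $\le j$ or $<j$. Put $D_j=\mathbb E_{\le j}-\mathbb E_{<j}$. Then
$$\hat\kappa-\kappa=\sum_jD_j(\hat\kappa-\hat\kappa^j).$$
By Burkholder's inequality and (18), $\hat\kappa-\kappa\prec n^{-1/2}$. Taylor's formula gives
$$e(u;\hat\kappa)=e(u;\kappa)-\tfrac12\psi(u;\kappa)^2(\hat\kappa-\kappa)+O_\prec(1/n).$$

Set $Y_j=\psi(u;\kappa)^2-\psi(u^j;\kappa)^2$ and $Z_j=\hat\kappa-\hat\kappa^j$. Orthogonality of martingale differences gives
$$\mathbb E[\psi(u;\kappa)^2(\hat\kappa-\kappa)]=\sum_j\mathbb E\big[\mathbb E_{\le j}Y_j\,\mathbb E_{\le j}Z_j-\mathbb E_{<j}Y_j\,\mathbb E_{<j}Z_j\big].$$
The expectation of each product on the right equals $\mathbb E[Y_j'Z_j]$, where the prime denotes evaluation on a second dataset. In that dataset, the samples of index $>j$, respectively $\ge j$, are redrawn independently. It suffices to prove that
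$$\mathbb E[Y_j'Z_j]\prec n^{-2}\tag{20}$$
in both cases.

*Step 4: proof of (20).* Now let $c=\partial_u(\psi^2)(x^\top\hat\theta'^{\,j};\kappa)$. By (18), $Y_j'=c\,x^\top\delta_j'+O_\prec(1/n)$ and $Z_j\prec1/n$. Hence
$$\mathbb E_x[Y_j'Z_j]=\frac1n\Big(\operatorname{tr}(\Sigma M_j)\,m_c^\top\delta_j'+v_c(M_j)^\top\delta_j'\Big)+O_\prec(n^{-2}).$$
The weight $c$ involves the $j$-th sample of neither dataset. By Lemma C.1, $m_c^\top\delta_j'\prec1/n$ and $\operatorname{tr}(\Sigma M_j)\prec1$. Since $\|\delta_j'\|\prec n^{-1/2}$, it remains to show that $\|v_c(M_j)\|\prec n^{-1/2}$.

We use (15). Its first term has the required bound by the first part of Lemma C.2, and $R_j$ has it by (17). The middle term contributes $-N\delta_j$, with
$$N=\frac1n\sum_{l\ne j}\ell_{lj}\,v_c(A^jx_lx_l^\top A^j)\,x_l^\top .$$
The weight $c$ is stable for the problem $F^j$. Indeed, if sample $l$ belongs to both datasets, remove it from the second one and use (18). Otherwise take $c^l=c$.

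By Lemma C.2, each vector $v_c(A^jx_lx_l^\top A^j)$ has norm $\prec\sqrt n$. With (T2), this gives $\|N\|_F\prec\sqrt n$. Since $N$ does not involve sample $j$, Lemma C.1(a) gives $\|N\delta_j\|\prec n^{-1/2}$. This proves (20). Averaging over $\omega$ completes the proof. ∎

**Lemma C.4 (Derivatives in a perturbation).** *Let $f$ be regular, and let $\theta^{(m)}$ be the $m$-th derivative in $\lambda$ of the minimizer of $F+\lambda f$. For every $m\ge0$, uniformly in $|\lambda|\le\lambda_0$ and $j\in I$,*
$$\|\theta^{(m)}\|\prec1,\qquad\|\theta^{(m)}-\theta^{j,(m)}\|\prec n^{-1/2},\qquad x_j^\top\theta^{(m)}\prec1 .$$

*Proof.* We use induction on $m$, for all admissible problems at once. The third bound follows from the first two and (T1). The case $m=0$ is Lemma C.1(a).

Let $H$ now denote the Hessian of the perturbed problem. Differentiating its optimality condition $m$ times gives
$$H\theta^{(m)}=-h_0-\frac1n\sum_lh_lx_l .$$
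Each scalar $h_l$ is a fixed polynomial in $\mathcal L_l^{(r)}(x_l^\top\theta^{(0)})$, $3\le r\le m+1$, and $x_l^\top\theta^{(s)}$, $1\le s<m$. The vector $h_0$ is a fixed linear combination of derivative tensors of $U+\lambda f$ and $f$, contracted with vectors $\theta^{(s)}$, $1\le s<m$.

By induction, $h_l\prec1$ and $\|h_0\|\prec1$. So (T3) gives $\|\theta^{(m)}\|\prec1$.

Subtract the same equation for $F^j$:
$$H(\theta^{(m)}-\theta^{j,(m)})=-(h_0-h_0^j)-\frac1n\sum_{l\ne j}(h_l-h_l^j)x_l-\frac{h_jx_j}n-(H-H^j)\theta^{j,(m)}.$$
By induction, $\|h_0-h_0^j\|\prec n^{-1/2}$, and
$$|h_l-h_l^j|\le\Lambda\sum_{s<m}|x_l^\top(\theta^{(s)}-\theta^{j,(s)})|$$
for a common factor $\Lambda\prec1$. Hence $\|(h_l-h_l^j)_{l\ne j}\|\prec1$. The first three terms on the right are thus $O_\prec(n^{-1/2})$. So is the last, by Lemma C.1(b) and $x_j^\top\theta^{j,(m)}\prec1$. ∎

## Appendix D. Proofs of Section 3 results: the main theorem

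In this appendix, $(\mu,V,P)=w^\sharp$, $Q=P^{-1}$ and $B=PVP$.

### D.1. Proof of Theorem 3.2, item 1

*Step 1: a sum rule.* We replace the loss of sample $k$ by $\mathcal R_{Q_k}(\theta)-g_k^\top\theta$, with independent $g_k\sim\mathcal N(0,B_k)$. Define
$$F_k(\theta)=\rho(\theta)+\frac1n\sum_{i\le k}\big(\mathcal R_{Q_i}(\theta)-g_i^\top\theta\big)+\frac1n\sum_{i>k}\mathcal L_{y_i}(x_i^\top\theta),$$
so that $F_0$ is the objective (1). Let $F_k^-$ be $F_{k-1}$ without sample $k$, and let $\theta_k^-$ be its minimizer. The deterministic matrices are defined recursively by
$$Q_k=\mathbb E\big[\nabla^2F_k^-(\theta_k^-)^{-1}\big]$$
and by one of two rules: either $B_k=B$ for all $k$, or $B_k=Q_k^{-1}VQ_k^{-1}$ for all $k$.

We have $Q_k\preceq I/\gamma$, so the $\mathcal R_{Q_k}$ are regular with common constants. It follows that $\mathbb E\nabla^2F_k^-(\theta_k^-)\preceq CI$. Operator convexity of the inverse gives $Q_k\succeq cI$, so $\|B_k\|\le C$ under either rule. Regarding $g_i$ as a sample with loss $u\mapsto-u$, all these problems are admissible with common constants.

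Lemma C.3 gives
$$n\,\mathbb E[\min F_{k-1}-\min F_k^-]=\mathbb E\mathcal R_{Q_k}(\theta_k^-)+O_\prec(1/n).$$

To pass from $F_k^-$ to $F_k$, first add $-g_k^\top\theta/n$ and call the new minimizer $\tilde\theta$. The envelope of the linear loss is $-u-\kappa/2$. By Lemma C.3, $n$ times the expected minimum changes by $-\frac1{2n}\operatorname{tr}(B_kQ_k)+O_\prec(1/n)$.

Then add $\mathcal R_{Q_k}/n$. By convexity of $\mathcal R_{Q_k}$ and strong convexity of the rest, $n$ times the minimum changes by
$$\mathcal R_{Q_k}(\tilde\theta)+O\big(\|\nabla\mathcal R_{Q_k}(\tilde\theta)\|^2/n\big).$$
By Lemma C.1(a), $\nabla\mathcal R_{Q_k}(\theta_k^-)^\top(\tilde\theta-\theta_k^-)\prec1/n$ and $\|\tilde\theta-\theta_k^-\|^2\prec1/n$. So this change equals $\mathcal R_{Q_k}(\theta_k^-)+O_\prec(1/n)$.

The terms $\mathbb E\mathcal R_{Q_k}(\theta_k^-)$ cancel. Summing over $k$,
$$\mathbb E\min F_0=\mathbb E\min F_n+\frac1{2n^2}\sum_{k=1}^n\operatorname{tr}(B_kQ_k)+O_\prec(1/n).\tag{21}$$

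*Step 2: upper bound.* Use the second rule. Write $P_k=Q_k^{-1}$ and $g_k=P_k\xi_k$, with independent $\xi_k\sim\mathcal N(0,V)$. Evaluate $F_n$ at
$$\theta=\mu+\frac1n\sum_k\xi_k\sim\mathcal N(\mu,V/n).$$
We have $\mathbb E[g_k^\top\theta]=\operatorname{tr}(P_kV)/n$ and $\operatorname{tr}(B_kQ_k)=\operatorname{tr}(P_kV)$. By (21) and (14),
$$\mathbb E\min F_0\le\frac1n\sum_k\mathcal K(\mu,V,P_k)+O_\prec(1/n)\le\mathcal K(w^\sharp)+O_\prec(1/n).$$

*Step 3: lower bound.* Use the first rule. Then $G=\frac1n\sum_kg_k\sim\mathcal N(0,B/n)$, and we may take $\theta^\sharp=\mu+QG$.

By joint convexity, $\mathcal R_{Q_k}(\theta)$ is at least its linearization at $(\theta^\sharp,Q)$:
$$\mathcal R_{Q_k}(\theta)\ge\mathcal R_Q(\theta^\sharp)+\nabla\mathcal R_Q(\theta^\sharp)^\top(\theta-\theta^\sharp)-\tfrac1{2n}\operatorname{tr}\big((Q_k-Q)B(\theta^\sharp)\big).$$
Here $B(\theta)=\mathbb E[\psi(x^\top\theta;x^\top Qx/n)^2xx^\top]$, and $\mathbb EB(\theta^\sharp)=B$ by (6).

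Put $U=\rho+\mathcal R_Q$. Use strong convexity of $\rho$, minimize over $\theta$, and take expectations:
$$\mathbb E\min F_n+\frac1{2n^2}\sum_k\operatorname{tr}(BQ_k)\ge\mathbb EU(\theta^\sharp)-\frac{\operatorname{tr}(BQ)}{2n}-\frac1{2\gamma}\mathbb E\|\nabla U(\theta^\sharp)-G\|^2 .$$
The first two terms on the right add up to $\mathcal K(w^\sharp)$.

For the last term, let $\Phi(\theta)=\nabla U(\theta)-P(\theta-\mu)$, so that $\Phi(\theta^\sharp)=\nabla U(\theta^\sharp)-G$. The first two equations of (6) say that $\mathbb E\Phi(\theta^\sharp)=0$ and $\mathbb E\nabla\Phi(\theta^\sharp)=0$. Two applications of the Gaussian Poincaré inequality give
$$\mathbb E\|\Phi(\theta^\sharp)\|^2\le\frac{\|V\|^2}{n^2}\,\mathbb E\|\nabla^3U(\theta^\sharp)\|_F^2\le\frac Cn .$$
With (21), this proves item 1. ∎

### D.2. Proof of Theorem 3.2, items 2–4

Passing from optimal values to minimizers by convexity alone would lose a square root. We use instead a form of the Landau–Kolmogorov inequality.

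**Lemma D.1.** *Let $d$ be a smooth deterministic function on $[-\lambda_0,\lambda_0]$. If $\sup|d|\prec1/n$ and $\sup|d^{(m)}|\prec1$ for every $m\ge2$, then $d'(0)\prec1/n$.*

*Proof.* On $[-h,h]$, the Taylor polynomial of $d$ of degree $m-1$ is bounded by $\sup|d|+h^m\sup|d^{(m)}|$. Rescale to $[-1,1]$ and use the equivalence of norms on polynomials of this degree:
$$h|d'(0)|\le C_m\big(\sup|d|+h^m\sup|d^{(m)}|\big).$$
The choice $h=\lambda_0n^{-1/m}$ gives $d'(0)\prec n^{-1+1/m}$. Since $m$ is arbitrary, the lemma follows. ∎

Let $f$ be regular, and put
$$\phi_n(\lambda)=\mathbb E\min(F+\lambda f),\qquad d(\lambda)=\phi_n(\lambda)-\phi(1,\lambda).$$
Item 1, applied to $\rho+\lambda f$, gives $\sup|d|\prec1/n$.

The derivative of $\min(F+\lambda f)$ is $f$ evaluated at the minimizer. By Lemma C.4, all higher derivatives are $\prec1$, uniformly in $\lambda$. These moment bounds justify differentiation under the expectation, by Fubini's theorem. By Lemma B.3, the derivatives of $\phi(1,\cdot)$ of order at least two are bounded.

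Lemma D.1 and (13) now give
$$\mathbb Ef(\hat\theta)-\mathbb Ef(\theta^\sharp)=d'(0)\prec1/n .$$
This is item 2.

For item 3, first take $f(\theta)=v^\top\theta$ and maximize over $\|v\|\le1$. Then take $f(\theta)=(\theta-\mu^\sharp)^\top M(\theta-\mu^\sharp)$ and maximize over symmetric $M$ with $\|M\|\le1$. Item 4 follows from item 2 and Lemma 2.1. ∎

## Appendix E. Proofs of Section 4 and Section 5 results

For quadratic $\rho$ and $t=\eta=0$, the equation $\mathcal G=0$ is exactly (7), with $w_*=(\mu_*,V_*,Q_*^{-1})$. If $\alpha_*>0$, then $V_*\succ0$. Lemma B.3 then identifies $w_*$ with $w(0,0,0)$, which gives uniqueness and smooth dependence. For a perturbed quadratic regularizer $\rho+\lambda f$, we evaluate (8) at $w(0,\lambda,0)$.

**Lemma E.1.** *For an unmixed design, $|\partial_tw|\le Cn^{-1/2}$ and $|\partial_t^2\phi|\le C/n$.*

*Proof.* Let $\dot S=xx^\top-C_x$. Since $\|\mathbb Ex\|\le C$, Assumption 1 gives $\|\operatorname{tr}(\dot SM)\|_{L^r}\le C\|M\|_F$.

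The conditional variance of $u$ and the parameter $\kappa$ are affine in $t$. Their slopes are $\operatorname{tr}(\dot SV)/n$ and $\operatorname{tr}(\dot SQ)/n$, which are $O(n^{-1/2})$ in every $L^r$. Hence, at fixed $w$, we have $|\partial_t^2\mathcal K_{t,0}|\le C/n$.

The terms of $\partial_t\mathcal G$ that come from these slopes have operator norm $O(n^{-1/2})$. The only other terms are $\mathbb E[\psi'\dot S]$ and $\mathbb E[\psi^2\dot S]$, which have bounded Frobenius norm by (4). So $|\partial_t\mathcal G|\le Cn^{-1/2}$, and (12) gives the first claim.

By (13) and (9),
$$|\partial_t^2\phi|\le|\partial_t^2\mathcal K_{t,0}|+C|\partial_t\mathcal G|\,|\partial_tw|\le C/n .\qquad∎$$

**Proof of Theorem 4.1.** Following Yaakoubi et al., let $\rho_q$ be a quadratic function with Hessian $H_\rho$ and $\nabla\rho_q(\mu_*)=\nabla\rho(\mu_*)$. Then $w_*$ is a zero of $\mathcal G$ for $\rho_q$, at $t=\eta=0$.

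We first check that $\rho_q$ is regular. For $\theta\sim\mathcal N(\mu_*,V_*/n)$ and $R^2=\mathbb E\|\theta\|^2$,
$$\mathbb E[\theta^\top\nabla\rho_q(\theta)]=\mu_*^\top\nabla\rho(\mu_*)+\operatorname{tr}(H_\rho V_*)/n\ge\gamma R^2-K_1R .$$
The proof of Lemma B.1 therefore gives $\|w_*\|\le C$. Hence $\|\nabla\rho_q(0)\|\le C$, as required.

Let $h=\rho-\rho_q$. For $s\in[0,1]$, let $w_s=(\mu_s,V_s,P_s)$ be the zero given by Lemma B.3 for $\rho_q+sh$, at $t=\eta=0$. Thus $w_0=w_*$. With $\theta_s\sim\mathcal N(\mu_s,V_s/n)$, (12) gives
$$|\partial_sw_s|\le C\|\mathbb E\nabla h(\theta_s)\|+Cn^{-1/2}\|\mathbb E\nabla^2h(\theta_s)\|_F .$$
The hypothesis on $\nabla^3\rho$ gives $\|\nabla^2h(\theta)\|_F\le K_3\|\theta\|$. Differentiating in the Gaussian covariance, it also gives
$$\|\mathbb E\nabla h(\theta_s)-\nabla h(\mu_s)\|\le\frac{K_3\|V_s\|_F}{2n}\le\frac C{\sqrt n}.$$
Finally, $\|\nabla h(\mu_s)\|\le C\|\mu_s-\mu_*\|$, because $\nabla h(\mu_*)=0$. Therefore
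$$|\partial_sw_s|\le C|w_s-w_*|+Cn^{-1/2}.$$

By Grönwall's inequality, $|w_1-w_*|\le Cn^{-1/2}$. Lemma E.1 gives $|w^\sharp-w_1|\le Cn^{-1/2}$. It follows that
$$\|\mu^\sharp-\mu_*\|+\|V^\sharp-V_*\|_*/n\le Cn^{-1/2}.$$
Item 3 of Theorem 3.2, with $\varepsilon=1/2$, proves the first statement.

For the second, Assumption 1 now gives $\|x^\top V^\sharp x/n-\alpha_*^2\|_{L^2}\le Cn^{-1/2}$. Interpolate linearly between the conditional means, and between the conditional variances, of the two Gaussian scores. This changes $\mathbb E\varphi$ by $O(n^{-1/2})$. Item 4 of Theorem 3.2 concludes. ∎

**Proof of Theorem 4.2.** By (13) and (3), $\partial_t\phi(0,\lambda)=\Delta(\rho+\lambda f)$. Lemma E.1 and item 1 of Theorem 3.2 give, uniformly in $|\lambda|\le\lambda_0$,
$$\phi_n(\lambda)-\phi(0,\lambda)-\Delta(\rho+\lambda f)\prec1/n.\tag{22}$$
Since $Q_*^{-1}=H_\rho+\nu_*C_x$,
$$\phi(0,0)=\rho(\mu_*)+\mathbb Ee_y(x^\top\mu_*+\alpha_*z;\kappa_*)-\tfrac12\nu_*\alpha_*^2 .$$
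This proves the first expansion.

By Lemmas B.3 and C.4, the left side of (22) satisfies the hypotheses of Lemma D.1. Its derivative at zero gives the second expansion. Linear functions $f$ give the statement on the mean. ∎

**Proof of Corollary 4.3.** Write $x=\mathbb Ex+C_x^{1/2}g$, with $g$ standard Gaussian. There is an orthogonal projection $\Pi$ of rank at most $K_1+1$ such that $\Pi g$ determines $x^\top\mu_*$ and the conditional law of $y$. With $\bar x=\mathbb Ex+C_x^{1/2}\Pi g$,
$$\mathbb E[x^\top Mx\mid\Pi g,y]-\operatorname{tr}(C_xM)=\bar x^\top M\bar x-\operatorname{tr}\big(C_x^{1/2}\Pi C_x^{1/2}M\big).$$
The right side has $L^2$ norm at most $C\|M\|$. Since $\psi_*$ and $\psi_*'$ depend only on $(\Pi g,y,z)$, formula (8) gives $|\Delta|\le C/n$.

The same argument applies to $\rho+\lambda f$ for every regular quadratic $f$. So (22) becomes $\phi_n(\lambda)-\phi(0,\lambda)\prec1/n$. Lemma D.1 gives $\mathbb Ef(\hat\theta)-\mathbb Ef(\theta_*)\prec1/n$, and we conclude as for item 3 of Theorem 3.2. ∎

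**Proof of Proposition 5.1.** *Assumptions.* We have $1+\tau(s)/\sqrt n\in[\frac12,\frac32]$ and $\|\xi\|=\sqrt n$. So $(s,\xi)\mapsto(x,y)$ is Lipschitz with an absolute constant. The laws of $s$ and $\xi$ satisfy logarithmic Sobolev inequalities with absolute constants. Such inequalities tensorize and imply Gaussian concentration of Lipschitz functions (Ledoux, 2001, Chapter 5). This gives Assumption 1 of Yaakoubi et al., and hence ours. The conditions on the loss and the regularizer are immediate.

We have $\mathbb E\cos s=\tau_0$ and $\mathbb E[s^2\cos s]=0$. Thus $\mathbb E\tau(s)=0$ and $\mathbb E[s^2\tau(s)]=-\tau_0$. In particular, $C_x=I$.

*The scalar solution.* Consider $\rho=a^\top\theta+\frac h2\|\theta\|^2$, with $(a,h)$ near $(0,1)$. System (7) gives $\psi_*=\nu_*(x^\top\mu_*+\alpha_*z-y)$, $Q_*=qI$, and
$$\frac1q=h+\nu_*,\qquad\nu_*=\frac1{1+qp/n},\qquad\mu_*-e_1=-q(he_1+a),$$
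$$\alpha_*^2=\tfrac pnq^2\nu_*^2\big(\|\mu_*-e_1\|^2+\alpha_*^2\big).$$
Since $\frac pnq^2\nu_*^2=(\kappa_*\nu_*)(q\nu_*)<1$, the solution has $\alpha_*>0$.

At $(a,h)=(0,1)$, both $q$ and $\nu_*$ equal $q_0+O(1/n)$. Also $x^\top\mu_*=(1-q)s$, so $(x^\top\mu_*,y)$ is Gaussian.

*The correction.* Since $\psi_*'$ is constant, the first term in (8) vanishes. Hence
$$\Delta=-\frac{q\nu_*^2}{2n}(\mu_*-e_1)^\top T(\mu_*-e_1),\qquad T=\mathbb E[(\|x\|^2-p)\,xx^\top].$$
Here $\|x\|^2-p=s^2-1+\sqrt n\,\tau(s)$. So $T$ is diagonal, $T_{11}=2-\tau_0\sqrt n$, and its other diagonal entries are $O(1)$. Therefore
$$\Delta=\frac{\tau_0\,q^3\nu_*^2\,(h+a_1)^2}{2\sqrt n}+O(1/n),$$
and the first derivatives of the error in $(a,h)$ are also $O(1/n)$. At $(a,h)=(0,1)$, this gives $\nabla_a\Delta=\tau_0q_0^5n^{-1/2}e_1+O(1/n)$. Theorem 4.2 yields the first formula.

For the second, take $f(\theta)=\|\theta-\mu_*\|^2$, with $\mu_*$ frozen at its unperturbed value. Then $\mathbb Ef(\theta_*)=\alpha_*^2$ and $\mathbb Ef(\hat\theta)=\operatorname{tr}C_{\hat\theta}+O(1/n)$. The regularizer $\rho+\lambda f$ has $h=1+2\lambda$ and $a=-2\lambda\mu_*$. Up to $O(1/n)$, at $\lambda=0$,
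$$\partial_\lambda q=-\frac{2q_0^2}{1-q_0^4},\qquad\partial_\lambda\nu_*=-q_0^2\,\partial_\lambda q,\qquad\partial_\lambda(h+a_1)=2q_0 .$$
Consequently,
$$\partial_\lambda\Delta=\frac{\tau_0q_0^5}{2\sqrt n}\Big(4q_0-\frac{2q_0(3-2q_0^2)}{1-q_0^4}\Big)+O(1/n)=-\frac{\tau_0q_0^6(1-2q_0^2+2q_0^4)}{(1-q_0^4)\sqrt n}+O(1/n).$$
Theorem 4.2 gives the second formula. ∎
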